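# How Many Binary Variables Does a Probabilistic Constraint Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern-based reformulations of probabilistic constraints aim at a number of binary variables that does not grow with the number of scenarios. We determine the worst-case price of this property. Let $\varepsilon=1-p$ be the permitted risk, and consider inner approximations that retain every point of risk at most $(1-\theta)\varepsilon$.

For $d\ge2$ random right-hand sides with an arbitrary joint distribution,
$$(d-1)\log_2(1/\theta)+O\big(\log d+\log\log(d/\theta)\big)$$
binary variables suffice. The formulation is linear, and its numbers of variables and inequalities are polynomial in $d/\theta$, regardless of $p$ and of the number of scenarios. For $p\ge3/4$, we prove a lower bound for mixed-integer convex formulations of any size. It matches the upper bound up to the logarithmic remainder and a term $1.6\,d\,e^{-1/(2\varepsilon)}$, which is below $d/10^4$ when $p\ge0.95$.

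For $m$ decision variables in a box and finitely many rational scenarios, the worst-case number is $\Theta(m\log(d/(\theta\varepsilon)))$ with a $d$-row random technology matrix. It is $\Theta(md+m\log(1/(\theta\varepsilon)))$ with a random recourse system of $d$ inequalities. These two lower bounds assume $m\ge20$, $d\ge2$, $p\ge3/4$ and $\theta\le1/3$.

*Subject classifications:* Programming: stochastic; Probabilistic Constraint; Combinatorial Pattern; Mixed-Integer Representability

## 1. Problem Formulation, Literature Review, and Contributions

We study mixed-integer reformulations of the problem
$$
\begin{aligned}
\min\ & q^{\mathsf T}x\\
\text{subject to }\ & Ax\ge b,\quad x\ge0,\\
& \mathbb P(h_jx\ge\xi_j,\ j=1,\dots,d)\ge p .
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^m$, $d\ge2$ and $0<p<1$. The random vector $\xi$ has an arbitrary distribution function $F$, and its components may be dependent. We write $\varepsilon=1-p$ and
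$$V(y)=1-F(y)=\mathbb P(\xi\not\le y),\qquad Y(\eta)=\{y\in\mathbb R^d:V(y)\le\eta\}.$$
The probabilistic constraint then reads $hx\in Y(\varepsilon)$. Throughout, $0<\theta<1$, the symbol $\log$ denotes the base-two logarithm, and implied constants are absolute unless stated otherwise.

**Definition 1** *A set $S$ is a **$\theta$-approximation** if $Y((1-\theta)\varepsilon)\subseteq S\subseteq Y(\varepsilon)$. A **formulation of $S$ with $\nu$ integer variables** is a convex set $\mathcal M$ such that*
$$S=\{y:\ (y,u,z)\in\mathcal M\text{ for some real vector }u\text{ and some }z\in\mathbb Z^\nu\}.$$

Replacing the probabilistic constraint by $hx\in S$ is safe, and it gives up at most a fraction $\theta$ of the risk budget. This holds for every objective function and every set of deterministic constraints. We ask how small $\nu$ can be.

### 1.1. Literature Review

The standard exact model for a finite distribution has one binary variable per scenario (Luedtke et al., 2010; Küçükyavuz, 2012). Another has one binary variable per $p$-efficient point, a notion due to Prékopa (1990).

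Lejeune (2012) instead binarizes each component with cut points and represents $(F,p)$ by a disjunctive normal form (DNF) of $p$-patterns. His model has one binary variable per cut point. He stresses independence from the number of scenarios as its key feature, and names random technology matrices and two-stage problems as the next cases to consider. Kogan and Lejeune (2014) pursue the first of these. The number of cut points stays bounded when the components take few distinct values. With $N$ equally likely scenarios in general position, however, about $d\varepsilon N$ values lie above the marginal $p$-quantiles.

A second family of methods gives up part of the risk budget. Convex approximations use no integer variables, but their loss cannot be prescribed in general (Calafiore and Campi, 2005; Nemirovski and Shapiro, 2006; see Chen and Jiang, 2026, for a recent tightening). Sample approximation controls the loss (Luedtke and Ahmed, 2008). Rounding to marginal quantiles and applying the logarithmic encodings of Vielma and Nemhauser (2011) gives $O(d\log(d/\theta))$ binary variables. Related coverings by orthants appear in discrepancy theory (Gnewuch, 2008). Esmer et al. (2022) find the optimal exponent of approximate exhaustive search over subsets, where size is measured by cardinality.

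A third line of work asks what integer variables can express. Lubin et al. (2022) derive lower bounds from a parity argument, the midpoint lemma. Cevallos et al. (2018) treat combinatorial polytopes under a restriction on formulation size. Xu et al. (2026) show that compact mixed-integer convex representable sets are finite unions of compact convex sets. We know of no earlier matching upper and lower bounds for $\theta$-approximations.

### 1.2. Motivation and Contributions

Table 1 summarizes the results. The upper bounds are attained by mixed-binary linear formulations of polynomial size. The lower bounds allow general integer variables, arbitrary convex constraints and any number of continuous variables.

**Table 1** Worst-Case Number of Integer Variables in a $\theta$-Approximation

| Random data | Upper bound | Lower bound ($d\ge2$, $\varepsilon\le1/4$) |
|---|---|---|
| $d$ right-hand sides | $(d-1)\log\frac1\theta+\log d+\log\log\frac d\theta+O(1)$ | $(d-1)\log\frac1\theta-1.6(1-\theta)de^{-1/(2\varepsilon)}-\log(40d)$ |
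| Technology matrix with $d$ rows | $O\big(m\log\frac{2d}{\theta\varepsilon}\big)$ | Same order, if $m\ge20$ and $\theta\le1/3$ |
| Recourse system with $d$ rows | $O\big(md+m\log\frac1{\theta\varepsilon}\big)$ | Same order, if $m\ge20$ and $\theta\le1/3$ |

The last two lines concern finitely many rational scenarios and decisions in a box.

The first line is our main result. Up to the displayed error terms, *each additional binary variable per row halves the lost part of the risk budget, and no formulation does better in the worst case.* Neither the number of scenarios nor $p$ enters the upper bound. The other two lines treat the two extensions proposed by Lejeune (2012), and show that there the reliability level does matter.

Section 2 proves that a suitably generated random $p$-pattern covers any given point of $Y((1-\theta)\varepsilon)$ with probability at least $\theta^{d-1}$, for any list of equally likely scenarios. Section 3 turns this into a formulation for every distribution. Section 4 proves the lower bound by showing that, in the worst case, every formulation yields a DNF of patterns. It also shows that one binary variable per cut point can require nearly $d^2$ variables where $O(d)$ suffice. Section 5 treats the two extensions, and Section 6 concludes.

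## 2. Generation of p-Patterns by Peeling

**Definition 2** *A **$p$-pattern** is a conjunction $\bigwedge_j(y_j\ge w_j)$ with $F(w)\ge p$. We identify it with $w$ and say that it **covers** $y$ if $w\le y$. A **$\theta$-DNF** is a finite collection of $p$-patterns that covers every point of $Y((1-\theta)\varepsilon)$.*

The points covered by a $\theta$-DNF form a $\theta$-approximation.

### 2.1. Peeling of a List of Scenarios

Consider a list $\omega^1,\dots,\omega^N\in\mathbb R^d$, with repetitions allowed. Let $v(y)=|\{i:\omega^i\not\le y\}|$ be the number of scenarios that $y$ violates. For an integer $0\le K<N$, the set of **allocations** is
$$\mathcal A=\{t\in\mathbb Z_+^d:\ t_1+\dots+t_d=K\},\qquad|\mathcal A|=\binom{K+d-1}{d-1}.$$

**Definition 3** *The **peeling** with allocation $t$ starts from $R_0=\{1,\dots,N\}$. For $j=1,\dots,d$, it orders $R_{j-1}$ by decreasing $j$th component, breaking ties by index, and deletes the first $t_j$ elements to obtain $R_j$. It returns the vector $w(t)$ with*
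$$w_j(t)=\max\{\omega_j^i:\ i\in R_j\}.$$

Every scenario in $R_d$ lies below $w(t)$, so
$$v(w(t))\le K.\tag{2}$$
Successive elimination by coordinates goes back to the tolerance regions of Wald (1943). The number $|\mathcal A|$ also counts bases with $K$ violators in regular LP-type problems (Gärtner and Welzl, 2001). We need the following covering property of the procedure.

**Theorem 4** *Let $k$ be an integer with $v(y)\le k\le K$. Then $w(t)\le y$ for at least $\binom{K-k+d-1}{d-1}$ allocations. These form a fraction at least $\big(1-\frac k{K+1}\big)^{d-1}$ of $\mathcal A$.*

Proof: Take $s\in\mathbb Z_+^{d-1}$ with $\sum_js_j\le K-k$. We build an allocation recursively. Once $t_1,\dots,t_{j-1}$ are known, put
$$a_j=|\{i\in R_{j-1}:\ \omega^i_j>y_j\}|,$$
and set $t_j=a_j+s_j$ if $j<d$.

The scenarios counted by $a_j$ come first in the order used at step $j$, so that step deletes them whenever $t_j\ge a_j$. Hence $a_1,\dots,a_j$ count disjoint sets of scenarios, all violated by $y$. This gives $a_1+\dots+a_j\le k$ for every $j\le d$. In particular, the partial sums of $t$ never exceed $K$, and
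$$t_d:=K-\sum_{j<d}t_j\ \ge\ K-(k-a_d)-(K-k)=a_d .$$
Thus $t\in\mathcal A$ and $t_j\ge a_j$ for all $j$, which implies $w(t)\le y$.

Since $a_j$ depends only on $y$ and $t_1,\dots,t_{j-1}$, we can recover $s$ from $t$. The map $s\mapsto t$ is therefore injective, and there are $\binom{K-k+d-1}{d-1}$ choices of $s$. Division by $|\mathcal A|$ gives
$$\prod_{i=1}^{d-1}\Big(1-\frac k{K+i}\Big)\ge\Big(1-\frac k{K+1}\Big)^{d-1}.\qquad\square$$

**Example 1** Lejeune (2012) considers $p=0.7$ and the equally likely scenarios
$$(6,3),(2,3),(1,4),(4,5),(3,6),(4,8),(6,8),(1,9),(4,9),(5,10).$$
With $K=3$, the allocations $(3,0),(2,1),(1,2),(0,3)$ give the patterns $(4,9),(5,9),(6,9),(6,8)$. The point $y=(5,10)$ violates $k=2$ scenarios. Exactly two patterns cover it, which is the number guaranteed by Theorem 4.

### 2.2. Linear Programming Inner Approximation

**Corollary 5** *Let $\xi$ have $N$ equally likely scenarios, put $K=\lfloor\varepsilon N\rfloor$, and draw $t$ uniformly from $\mathcal A$. Every feasible solution of*
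$$\min\{q^{\mathsf T}x:\ Ax\ge b,\ hx\ge w(t),\ x\ge0\}\tag{3}$$
*is feasible for (1). Any fixed solution of (1) with risk at most $(1-\theta)\varepsilon$ is feasible for (3) with probability at least $\theta^{d-1}$.*

Proof: The first claim follows from (2). For the second, apply Theorem 4 with $k=\lfloor(1-\theta)\varepsilon N\rfloor$, for which $k/(K+1)\le1-\theta$. □

Consequently, the best of $\lceil\theta^{1-d}\ln(1/\beta)\rceil$ independent linear programs (3) attains, with probability at least $1-\beta$, a cost no greater than the optimum at risk $(1-\theta)\varepsilon$. Each program has only $d$ rows beyond the deterministic ones.

## 3. Linear Reformulation with Few Binary Variables

### 3.1. Sampling and Circuits

We use two standard tools. The measurability conditions of the first hold for orthants and for finitely supported distributions, which are the only cases needed.

**Lemma 6** (Talagrand, 1994; Li et al., 2001) *Consider a class of events of VC dimension at most $a\ge1$, and let $0<\gamma<1$. With probability at least $7/8$, an independent sample of size $O(a/\gamma^2)$ estimates the probabilities of all these events within $\gamma$.*

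The second is the usual linear encoding of a circuit (see Yannakakis, 1991).

**Lemma 7** *A Boolean circuit with inputs $z$ and $G$ AND and NOT gates can be written as $O(G)$ linear inequalities in $z$ and $G$ continuous variables. For binary $z$, the only solution is the vector of gate values.*

Proof: Write $g=1-g'$ for a NOT gate. For an AND gate, write $0\le g\le g'$, $g\le g''$ and $g\ge g'+g''-1$. The claim follows by induction over the gates. □

A polynomial-time algorithm, with any auxiliary data hard-wired, has a circuit of polynomial size. Only its input bits need to be declared binary.

### 3.2. Construction of the Formulation

**Theorem 8** *Every distribution on $\mathbb R^d$ has a $\theta$-DNF with at most $2^\nu$ patterns, where*
$$\nu\le(d-1)\log\frac1\theta+\log d+\log\log\frac d\theta+O(1).$$
*The set covered by this DNF has a linear formulation with $\nu$ binary variables and $(d/\theta)^{O(1)}$ continuous variables and inequalities.*

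Proof: *(i) Reduction to a short list.* Let $\ell_j=\min\{c:\mathbb P(\xi_j\le c)\ge p\}$. Every point of $Y(\varepsilon)$ lies above $\ell$, and $\pi:=V(\ell)\le d\varepsilon$. If $\pi\le\varepsilon$, the single pattern $\ell$ describes $Y(\varepsilon)$. Assume therefore that $\pi>\varepsilon$.

Put $\gamma=\theta/(2d)$. Orthants have VC dimension $d$. We apply Lemma 6, with accuracy $\gamma/d$, to the law of $\xi$ conditioned on $\xi\not\le\ell$. This gives a list of $N=O(d^5/\theta^2)$ scenarios such that, with $\kappa=\pi/N$,
$$|V(y)-\kappa v(y)|\le\gamma\varepsilon\qquad\text{for all }y\ge\ell.\tag{4}$$
Set
$$K=\lfloor(1-\gamma)\varepsilon/\kappa\rfloor,\qquad k=\lfloor(1-\theta+\gamma)\varepsilon/\kappa\rfloor .$$
Then $k\le K<N$. By (2) and (4), the componentwise maximum $\ell\vee w(t)$ is a $p$-pattern for every allocation $t$.

By (4), every $y\in Y((1-\theta)\varepsilon)$ has $v(y)\le k$. Moreover,
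$$1-\frac k{K+1}\ge\frac{\theta-2\gamma}{1-\gamma}\ge\theta\Big(1-\frac1d\Big).$$
Theorem 4 shows that $\ell\vee w(t)$ covers $y$ for a fraction at least $\rho:=\theta^{d-1}/e$ of the allocations.

*(ii) Selection of allocations.* We use pairwise independent sampling (Chor and Goldreich, 1989). Let $n=\lceil\log|\mathcal A|\rceil$. Read a string in $\mathbb F_2^n$ as an integer, reduce it modulo $|\mathcal A|$, and interpret the result as the lexicographic rank of an allocation $t$. Call the string *good for $y$* if $w(t)\le y$. For $y\in Y((1-\theta)\varepsilon)$, a fraction at least $\rho/2$ of the strings is good.

Let $c=\lceil\log(4/\rho)\rceil$, and let $\phi:\mathbb F_2^c\to\mathbb F_2^n$ be a uniformly random affine map. Its values are uniform and pairwise independent. The number of arguments with a good value has mean at least 2 and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/2$.

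The set of good strings depends on $y$ only through the $d$ numbers $|\{i:\omega_j^i\le y_j\}|$. There are thus at most $(N+1)^d$ such sets. Let $R$ be the least power of two with $R\ge d\log(N+1)+3$, and draw independent maps $\phi_1,\dots,\phi_R$. With probability at least $7/8$, every $y\in Y((1-\theta)\varepsilon)$ has a good string in the image of one of them. Fix such maps.

The pairs $z=(r,\zeta)\in\{1,\dots,R\}\times\mathbb F_2^c$ now index a $\theta$-DNF. They are encoded by $\nu=c+\log R$ bits, which is the stated bound.

*(iii) Formulation.* Given $z$, compute $\phi_r(\zeta)$, recover the allocation from its rank, and carry out the peeling. Output $u_{ij}=1$ if $i$ is the first surviving scenario in the order at step $j$, and $u_{ij}=0$ otherwise.

This computation uses only the maps $\phi_r$, the integer $K$ and the $d$ sorted orders of the list. Its running time is polynomial in $d/\theta$. Encode it by Lemma 7, and add
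$$y_j\ge\ell_j,\qquad y_j\ge\sum_{i=1}^N\omega^i_j\,u_{ij},\qquad j=1,\dots,d.$$
For binary $z$, these inequalities say exactly that the pattern indexed by $z$ covers $y$. □

For an explicitly listed rational distribution and rational $p$ and $\theta$, the proof is a randomized construction that succeeds with probability at least $3/4$. Its expected running time is polynomial in the input length and $1/\theta$.

## 4. Optimality of the Pattern Reformulation

### 4.1. Integer Variables and the Length of a DNF

We first iterate the parity argument of Lubin et al. (2022).

**Lemma 9** *Let $S$ have a formulation with $\nu$ integer variables, and let $G\subseteq S$ contain $M$ points. Then $G$ can be partitioned into at most $2^\nu$ groups so that each group has a convex combination in $S$ with all weights at least $2^{1-M}$.*

Proof: Start with singleton groups, and represent each point by a lift $(y,u,z)\in\mathcal M$ with $z$ integer. While there are more than $2^\nu$ groups, two representatives have integer parts that agree modulo 2. Merge their groups and use the midpoint as the new representative. It lies in $\mathcal M$ and has an integer $z$-part. At most $M-1$ merges occur, and each at most halves a weight. □

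Suppose that $\xi$ has finite support, and call the product of the sets of values of its components the **grid**. Rounding a point with $F(y)>0$ down to the grid leaves $F(y)$ unchanged. A shortest $\theta$-DNF can therefore be chosen on the grid, and it only has to cover grid points. Its length is unchanged by a **relabeling**, that is, a strictly increasing transformation of each component.

**Theorem 10** *Consider a finitely supported distribution whose shortest $\theta$-DNF has $D$ patterns. After a suitable relabeling, every formulation of a $\theta$-approximation has at least $\log D$ integer variables.*

Proof: Let $G$ be the set of grid points in $Y((1-\theta)\varepsilon)$, and put $\Lambda=2^{|G|}$. Relabel the $i$th smallest value of each component as $-\Lambda^{-i}$, and work with the relabeled distribution and grid.

Let $S$ be a $\theta$-approximation with $\nu$ integer variables, and apply Lemma 9 to $G$. Consider a group $\Gamma$ with convex combination $g\in S$. All grid coordinates are negative and all weights exceed $1/\Lambda$. Hence
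$$g_j<y_j/\Lambda\qquad\text{for all }y\in\Gamma\text{ and all }j.$$
The next value of $\xi_j$ above $y_j$, if there is one, is $y_j/\Lambda$. Thus $\xi_j\le g_j$ implies $\xi_j\le y_j$.

Let $w$ be the componentwise minimum of $\Gamma$. We obtain $F(w)\ge F(g)\ge p$, so $w$ is a $p$-pattern that covers $\Gamma$. These patterns form a $\theta$-DNF, and therefore $D\le2^\nu$. □

The proof uses only the inclusions
$$G\subseteq S,\qquad S\cap\operatorname{conv}G\subseteq Y(\varepsilon).\tag{5}$$

### 4.2. A Distribution Requiring Many Patterns

The test points below have a fraction of about $\theta$ of their rows at zero risk, and spread the risk uniformly at random over the others. This choice is modeled on the optimal input to the exponential noise channel (Anantharam and Verdú, 1996). The proof is a direct count.

**Theorem 11** *Let $d\ge2$ and $\varepsilon\le1/4$, and put*
$$\nu_0=(d-1)\log\frac1\theta-1.6(1-\theta)\,d\,e^{-1/(2\varepsilon)}-\log(40d).$$
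*There is a finitely supported distribution for which every $\theta$-DNF has at least $2^{\nu_0}$ patterns, and every formulation of a $\theta$-approximation has at least $\nu_0$ integer variables.*

Proof: By Theorem 10, it suffices to prove the claim about patterns.

*(i) The distribution.* Let $K$ be a large integer, and put $k=\lfloor(1-\theta)K\rfloor$ and $n=\lfloor K/(\varepsilon d)\rfloor$. Give probability $\varepsilon/K$ to each vector $i\mathbf e_j$, for $1\le i\le n$ and $1\le j\le d$. Put the remaining probability at the origin. For $t\in\{0,\dots,n\}^d$,
$$V(n\mathbf 1-t)=\frac\varepsilon K\sum_jt_j .$$

Let $r=\lfloor(1-\theta)d\rfloor\le d-1$. Let $\mathcal H$ consist of the vectors $t\in\{0,\dots,n\}^d$ that have sum $k$ and exactly $r$ positive entries among the first $d-1$. A $\theta$-DNF must cover $n\mathbf1-t$ for every $t\in\mathcal H$.

*(ii) Coverage of one pattern.* A $p$-pattern $w$ is nonnegative. Put $\tau_j=n-\min\{n,\lfloor w_j\rfloor\}$. The condition $V(w)\le\varepsilon$ gives $\sum_j\tau_j\le K$. If $w$ covers $n\mathbf1-t$, then $t\le\tau$.

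Encode each $t\in\mathcal H$ with $t\le\tau$ by a word. For $j=1,\dots,d-1$, write $\tau_j-t_j$ stars, followed by a bar if $t_j>0$. This uses $r$ bars and at most $K-k$ stars. Append stars until there are exactly $K-k$.

The word determines $t$. Indeed, on reaching row $j$, either the next $\tau_j$ symbols are all stars and $t_j=0$, or the first bar among them reveals $\tau_j-t_j$. The sum then determines $t_d$. Hence one pattern covers at most $\binom{K-k+r}{r}$ test points.

*(iii) Number of test points.* We have
$$|\mathcal H|=\binom{d-1}r\binom kr\varphi_K.$$
Here $\binom kr$ counts the ways to write $k$ as an ordered sum of $r$ positive integers and a final nonnegative integer, and $\varphi_K$ is the fraction of these with all terms at most $n$.

As $K\to\infty$, a uniformly chosen such representation, divided by $k$, converges in law to $(E_1,\dots,E_{r+1})/\sum_iE_i$, where the $E_i$ are independent standard exponential variables. Also,
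$$\frac nk\to\frac1{\varepsilon(1-\theta)d}>\frac1{\varepsilon(r+1)}.$$
With $a=1/(2\varepsilon)\ge2$, it follows that
$$\liminf_{K\to\infty}\varphi_K\ge\mathbb P\Big(\max_iE_i\le a,\ \sum_iE_i\ge\frac{r+1}2\Big).$$

Conditioned on $\max_iE_i\le a$, the variables remain independent. Their mean is $1-a/(e^a-1)>0.68$, and their variance is $1-a^2e^a/(e^a-1)^2\le1$. By Cantelli's inequality, their average is at least $1/2$ with probability at least $0.18^2/(1+0.18^2)>1/32$. Thus
$$\liminf_{K\to\infty}\varphi_K\ge\frac{(1-e^{-a})^{r+1}}{32}>\frac{(1-e^{-a})^{(1-\theta)d}}{40}.\tag{6}$$

*(iv) Comparison.* The ratio $\binom kr/\binom{K-k+r}r$ tends to $((1-\theta)/\theta)^r$. Moreover, $r$ is a mode of the binomial distribution with parameters $d-1$ and $1-\theta$, so it has probability at least $1/d$. Equivalently,
$$\binom{d-1}r\Big(\frac{1-\theta}\theta\Big)^r\ge\frac{\theta^{1-d}}d .$$
Together with (ii) and (6), this shows that for large $K$ every $\theta$-DNF has at least
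$$\frac{\theta^{1-d}(1-e^{-a})^{(1-\theta)d}}{40d}$$
patterns. Finally, $-\log(1-s)\le1.6s$ for $0\le s\le e^{-2}$. □

An exact formulation is a $\theta$-approximation for every $\theta$. Theorems 8 and 11 therefore have the following consequences.

**Corollary 12** *Let $d\ge2$ and $\varepsilon\le1/4$.*

*(i) No function of $d$ and $p$ alone bounds the number of integer variables needed for an exact formulation.*

*(ii) If also $\varepsilon\le1/(2\ln d)$, the worst-case number of integer variables in a $\theta$-approximation is*
$$(d-1)\log(1/\theta)\pm O\big(\log d+\log\log(d/\theta)\big).$$
*The same expression gives the logarithm of the worst-case length of a shortest $\theta$-DNF.*

### 4.3. Properties of Sets of Cut Points

Peeling chooses the threshold of each row after seeing the choices for earlier rows. We now compare it with a binarization fixed in advance. Given finite sets $C_1,\dots,C_d$ of cut points, the binary image of $y$ records which inequalities $y_j\ge c$, $c\in C_j$, hold.

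**Definition 13** *The cut points are **$\theta$-consistent** if no point of $Y((1-\theta)\varepsilon)$ has the same binary image as a point outside $Y(\varepsilon)$.*

The thresholds appearing in any $\theta$-DNF are $\theta$-consistent.

**Proposition 14** *Every finitely supported distribution has a $\theta$-consistent set of at most $d(d/\theta+1)$ cut points. Conversely, fix $p$, $\theta$ and $\eta>0$. For infinitely many $d$, some finitely supported distribution requires more than $d^{2-\eta}$ cut points.*

Proof: *(i) Upper bound.* Use the cut points
$$\min\{c:\mathbb P(\xi_j>c)\le i\theta\varepsilon/d\},\qquad i=0,\dots,\lfloor d/\theta\rfloor.$$
For $y\in Y((1-\theta)\varepsilon)$, the index $i=\lceil d\,\mathbb P(\xi_j>y_j)/(\theta\varepsilon)\rceil$ is in this range. It gives a cut point $c_j\le y_j$ with $\mathbb P(c_j<\xi_j\le y_j)\le\theta\varepsilon/d$. Any point with the same image as $y$ lies above $(c_1,\dots,c_d)$, so its risk is at most $V(y)+\theta\varepsilon\le\varepsilon$.

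*(ii) Lower bound.* Alon et al. (2013, Theorem 2.6) construct arbitrarily large graphs on $n$ vertices with $\binom n2-o(n^2)$ edges, partitioned into at most $n^{1+\eta/2}$ induced matchings. Take the vertices as equally likely scenarios. Orient each matching in two opposite ways, and create one component for each oriented matching.

If component $j$ has arcs $(a_1,b_1),\dots,(a_L,b_L)$, give it the value $i$ in scenario $b_i$ and the value 0 in all other scenarios. For a vertex $a$, put $y^a_j=i$ if $a=a_i$, and $y^a_j=L$ otherwise. Pad with zero components so that $d=\lfloor2n^{1+\eta/2}\rfloor$.

Since the matchings are induced, $y^a$ violates only non-neighbors of $a$. Thus $y^a\in Y((1-\theta)\varepsilon)$ for all but $o(n)$ vertices.

Mark the arc $(a_i,b_i)$ of component $j$ if $i\in C_j$. For each unmarked arc leaving $a$, decrease the corresponding coordinate of $y^a$ slightly. The binary image does not change, but the heads of all these arcs become violated. Consistency therefore allows at most $\varepsilon n$ unmarked arcs out of all but $o(n)$ vertices.

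At least $(p-o(1))n^2$ arcs are thus marked, each by its own cut point. This exceeds $d^{2-\eta}$ for large $n$. □

For fixed $p$ and $\theta$, one binary variable per cut point can thus mean nearly $d^2$ variables, while Theorem 8 uses $O(d)$.

## 5. Random Technology Matrices and Two-Stage Problems

A scenario is now a system of $d$ inequalities with rational data. A decision $x\in\mathbb R^m$ satisfies it if
$$Tx\ge r\quad\text{(one-stage)},\qquad\text{or}\qquad Tx+Wu\ge r\ \text{ for some }u\quad\text{(two-stage)}.$$
All of $T$, $W$ and $r$ may be random, with finite support. Sign restrictions on $u$ count among the $d$ inequalities.

Let $V(x)$ be the violation probability, and put $X(\eta)=\{x:V(x)\le\eta\}$. A **$\theta$-approximation on a box $Q$** is a set $S$ with
$$X((1-\theta)\varepsilon)\cap Q\subseteq S\subseteq X(\varepsilon).$$
We treat both models together by setting $\Delta=d$ in the one-stage case and $\Delta=2^d$ in the two-stage case.

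### 5.1. Linear Reformulation

The construction names a set of violated scenarios by a linear programming basis, as in algorithms for optimization with few violated constraints (Matoušek, 1995).

**Theorem 15** *For every bounded rational box $Q$, some $\theta$-approximation on $Q$ has a linear formulation with $O(m\log(2\Delta/(\theta\varepsilon)))$ binary variables. Its size is polynomial in $m$, $d$, $1/(\theta\varepsilon)$, the encoding length of $Q$, and the largest encoding length of a single scenario.*

Proof: *(i) Induced inequalities.* By Farkas' lemma, $x$ satisfies a two-stage scenario if and only if $\lambda^{\mathsf T}(Tx-r)\ge0$ for every extreme ray $\lambda$ of $\{\lambda\ge0:W^{\mathsf T}\lambda=0\}$. An extreme ray is determined by its support and can be computed from it by Gaussian elimination. In both models, a scenario is therefore described by at most $\Delta$ *induced inequalities* in $x$. Each is computable in polynomial time from an index in $\{1,\dots,\Delta\}$.

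*(ii) Sampling.* A family of $H$ closed halfspaces in $\mathbb R^m$ produces at most $\sum_{i\le m}\binom Hi$ membership vectors. If the violation events shatter $n\ge m$ scenarios, then $2^n\le(en\Delta/m)^m$. Their VC dimension is thus $O(m\log(2\Delta))$.

Put $\delta=\theta\varepsilon$. Lemma 6 gives a list of $N=O(m\log(2\Delta)/\delta^2)$ scenarios, with $N\ge m$, such that $|V(x)-v(x)/N|\le\delta/2$ for all $x$. Here $v(x)$ again counts the violated scenarios in the list. With $K=\lfloor(\varepsilon-\delta/2)N\rfloor$, the set
$$S=\{x\in Q:v(x)\le K\}$$
is a $\theta$-approximation on $Q$.

*(iii) Encoding.* Fix $x$, and consider all induced inequalities $a^{\mathsf T}x'\ge c$ of the list. Keep those that $x$ satisfies, and replace the others by $a^{\mathsf T}x'\le c-\tau$. The resulting system is feasible for some $\tau>0$. Maximizing $\tau\le1$ and applying Cramer's rule shows that one rational $\tau_0>0$ of polynomial encoding length works for every $x$.

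A minimal face of the polyhedron with $\tau=\tau_0$ is the solution set of at most $m$ equations. These are chosen among at most $2N\Delta$ equations of the form $a^{\mathsf T}x'=c$ or $a^{\mathsf T}x'=c-\tau_0$. Every solution of the chosen equations violates exactly the same listed scenarios as $x$. The choice can be specified by its rank, using
$$\Big\lceil\log\sum_{i\le m}\binom{2N\Delta}i\Big\rceil\le m\log\frac{2eN\Delta}m+1=O\Big(m\log\frac{2\Delta}\delta\Big)$$
bits.

*(iv) Formulation.* From these bits, a polynomial-time algorithm recovers the equations by binary search and computes a solution $x'$. It then decides by linear programming whether $x'$ violates scenario $i$, and outputs the answer as a bit $\sigma_i$. If the rank is invalid or the equations are inconsistent, it outputs $\sigma=0$. Encode the algorithm by Lemma 7, and add
$$x\in Q,\qquad\sum_i\sigma_i\le K,\qquad T^ix+W^iu^i\ge r^i-M\sigma_i\mathbf1\quad(i=1,\dots,N).$$
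Here $W^i=0$ in the one-stage case, and $M$ bounds all components of $r^i-T^ix$ on $Q$. Since $\sigma$ is binary, every feasible $x$ lies in $S$. By (iii), every $x\in S$ is feasible. □

### 5.2. Lower Bound

**Theorem 16** *Let $m\ge20$, $d\ge2$, $\varepsilon\le1/4$ and $\theta\le1/3$. In each of the two models, there are a distribution and a box $Q$ such that every formulation of a $\theta$-approximation on $Q$ has $\Omega(m\log(\Delta/(\theta\varepsilon)))$ integer variables.*

Proof: We give one instance requiring $\Omega(m\log(1/\theta))$ variables and another requiring $\Omega(m\log(\Delta/\varepsilon))$. The harder of the two proves the claim. Systems with fewer than $d$ rows are padded with trivial rows.

*(i) Dependence on $\theta$.* Take the relabeled distribution of Theorem 11 in dimension $m$, and let $Q$ be the box spanned by its grid. Each scenario exceeds the lowest corner of $Q$ in at most one coordinate, so on $Q$ it is equivalent to a single inequality. Use these inequalities as scenarios. By (5), the bound of Theorem 11 still applies and gives
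$$\nu\ge(m-1)\log(1/\theta)-0.22m-\log(40m)\ge\frac m2\log(1/\theta).$$

*(ii) The second instance.* Put $\varepsilon'=(1-\theta)\varepsilon$, $\beta=\lfloor\log(1/\varepsilon')\rfloor\ge2$ and $B=2^\beta$. Define
$$L=1+\Big\lfloor\frac{\log d-1}\beta\Big\rfloor\ \text{ (one-stage)},\qquad L=1+\Big\lfloor\frac{d-2}{4\beta}\Big\rfloor\ \text{ (two-stage)}.$$
In both cases $\beta L\ge\frac15\log\Delta$ and $\beta L\ge\frac23\log(1/\varepsilon)$. Hence
$$\beta L\ge\tfrac17\log(\Delta/\varepsilon).\tag{7}$$

For $a,i\in\{0,\dots,B^L-1\}$ and $\mu=(\mu_0,\mu_1,\mu_2)\in\mathbb R^3$, let
$$g^\pm(a)=4^{\pm a}(1,a,a^2),\qquad f_i(\mu)=\mu_0-2(\mu_2-2i\mu_1+i^2\mu_0).$$
Then $f_i(g^\pm(a))=4^{\pm a}(1-2(a-i)^2)$, which is positive exactly when $a=i$.

Split $x$ into $s=\lfloor m/6\rfloor$ blocks $(\mu^+,\mu^-)\in\mathbb R^6$, leaving any remaining coordinates unused. A scenario specifies a block, one of the $L$ base-$B$ digit positions, and a digit value. If $I$ is the set of indices with that digit in that position, the scenario requires, in its block,
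$$f_i(\mu^+)\le0,\qquad f_i(\mu^-)\le0\qquad(i\in I).\tag{8}$$
Each of these $sLB$ scenarios has probability $\varepsilon'/(sL)$. The remaining probability $1-\varepsilon'B\ge0$ goes to a scenario that is always satisfied.

*(iii) Number of rows.* In the one-stage case, (8) has $2B^{L-1}\le d$ rows. In the two-stage case, we use the folding technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

The set $I$ is obtained by fixing some binary digits and leaving $\beta(L-1)$ others free. Consider any set of this kind with at least one free digit. It is symmetric about its center $c$. Thus $I=I'\cup(2c-I')$, where $I'\subset(c,\infty)$ is obtained by setting the highest free digit to one. With $\psi=\mu_1-c\mu_0$, direct substitution gives
$$f_{2c-i}(\mu)=f_i(\mu)-8\psi(i-c),\qquad f_i\big(\mu+u(0,1,2c)\big)=f_i(\mu)+4u(i-c).$$
Hence $f_i(\mu)\le0$ for all $i\in I$ if and only if some $u$ satisfies
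$$u\ge0,\qquad u\ge-2\psi,\qquad f_i\big(\mu+u(0,1,2c)\big)\le0\quad(i\in I').$$

Each free digit is thus removed at the cost of two inequalities, and one inequality remains at the end. Applying this to $\mu^+$ and $\mu^-$ expresses (8) as a recourse system with $4\beta(L-1)+2\le d$ rows.

*(iv) Midpoints.* For $\mathbf a=(a_1,\dots,a_s)$, let $x(\mathbf a)$ have blocks $(g^+(a_l),g^-(a_l))$ and zero unused coordinates. Let $Q$ contain all these points. Each violates exactly $sL$ scenarios, so its risk is $\varepsilon'$ and it belongs to every $\theta$-approximation on $Q$.

For integers $a>a'$, we have $4^{a-a'}>2(a-a')^2-1$. Therefore
$$f_a\big(g^+(a)+g^+(a')\big)>0,\qquad f_{a'}\big(g^-(a)+g^-(a')\big)>0 .$$
It follows that the midpoint of $x(\mathbf a)$ and $x(\mathbf a')$ violates every scenario violated by either point.

View $\mathbf a$ as a word of $n=sL$ base-$B$ digits. If two words differ in more than $n/2$ positions, the midpoint has risk greater than $\frac32\varepsilon'\ge\varepsilon$.

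*(v) Counting.* Choose a lift of each $x(\mathbf a)$ in a formulation with $\nu$ integer variables. If two integer parts agree modulo 2, the midpoint is feasible. By (iv), the words in one parity class lie in a Hamming ball of radius $n/2$, which has at most $2^n(B-1)^{n/2}$ elements. Consequently,
$$\nu\ge n\log\frac B{2\sqrt{B-1}}\ge\frac{sL\beta}{10}.$$
The last inequality is checked directly for $\beta=2$. For $\beta\ge3$, it follows from $\beta/2-1\ge\beta/6$. By (7), $\nu=\Omega(m\log(\Delta/\varepsilon))$. □

## 6. Conclusion

For $p\ge3/4$, exactness and independence from the number of scenarios are incompatible, already with two random right-hand sides. Giving up a fraction $\theta$ of the risk budget restores that independence for every distribution, at a cost of essentially $\log(1/\theta)$ binary variables per row. Combinatorial patterns attain this cost, and no mixed-integer convex model improves on it in the worst case beyond the error terms of Theorems 8 and 11. With a random technology matrix or recourse system, the cost also grows with $\log(1/\varepsilon)$, and Theorems 15 and 16 determine its order in the stated range.

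These are results on formulation size. The formulations contain Boolean circuits, and we make no claim about the strength of their linear relaxations or their running time in a solver. The lower-bound instances use values on widely separated scales. Corollary 5 needs only sorting and linear programming, and is the natural starting point for a numerical study. For a technology matrix with a single random row, the dependence on $\varepsilon$ remains open.
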